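# THE PRICE OF GREEDY FEATURE SELECTION IN ENTROPY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropy can be estimated by fitting an $m$-term maximum entropy model whose terms are chosen either jointly or greedily. We determine the best accuracy that $m$ greedy steps can give. Suppose that, up to a constant, the log-density is a combination of at most $N$ features bounded by one, with coefficient $\ell_1$ norm at most $L$ and oscillation at most $h\le L$. Among all randomized estimators that reach the dictionary only through $m$ exact selection steps, the minimax absolute error is

$$(1+o(1))\,\frac{L^2}{4m}\Big(1+\coth\frac h2-\frac2h\Big).$$

This holds for fixed $L$ and $h$, in the worst case over dictionaries, when the sample size $n$ satisfies $m^2\log N\ll n$ and $\log n\ll\min(m,\log N)$. The recentered brute-force $m$-term estimator has worst-case error $(1+o(1))L^2/(4m)$. Greedy selection therefore costs an explicit factor strictly between one and two.

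***Index Terms—*** Maximum entropy, entropy estimation, $m$-term approximation, oracle complexity

## 1. INTRODUCTION

Behmardi, Raich and Hero [1] estimate the entropy of a density by the negative log-likelihood of an $m$-term maximum entropy model. Their brute-force estimator chooses the $m$ features jointly. Their greedy estimator searches the dictionary for one feature at a time, and these searches are its main cost. For both they state errors of order $1/m$, up to logarithms and a sampling term. Since entropy is a single number, one might hope to get it with far fewer searches, for example by extrapolating the likelihood values or by combining the selected features nonlinearly.

The order $1/m$ goes back to Maurey [2] and Jones [3]. In Hilbert space, the relaxed greedy algorithm matches Maurey's $m$-term bound, including its constant [4]. Extensions to convex losses appear in [5, 6], and the sampling error of $\ell_1$-bounded maximum entropy is treated in [7].

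The lower bounds in [6, 8] apply to outputs that are convex combinations of the selected features. Recent lower bounds for linear optimization oracles cover wider classes of methods, including randomized ones, but still concern producing feasible points [9, 10, 11]. Lower bounds for boosting [12, 13] concern producing a classifier from an adversarial weak learner. Restrictions on the output matter, since nonlinear aggregation can reduce the number of boosting rounds polynomially [14]. These results do not limit an estimator that has samples, makes exact searches, and only reports a number.

Our main contribution is a lower bound for all such estimators, with an estimator that matches it including the constant, under the assumptions of Section 2. The lower bound also covers the choice $m=\sqrt n$ made in [1]. In contrast with the Hilbert space case, no greedy method attains the brute-force constant.

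## 2. PROBLEM FORMULATION

Let $\mu$ be Lebesgue measure on $\mathcal X=[0,1]$. For bounded $g$, put $Z(g)=\log\int e^g$ and $p_g=e^{g-Z(g)}$. A dictionary $\Phi$ is an ordered list of at most $N$ measurable features $\phi_j:\mathcal X\to[-1,1]$. We observe $n$ i.i.d. samples from a density in

$$\mathcal P(\Phi)=\Big\{p_f:\ f=\sum_j\lambda_j\phi_j,\ \ \|\lambda\|_1\le L,\ \ \sup f-\inf f\le h\Big\},$$

and we estimate $H(p)=-\int p\log p$. We write $P$ for the law of a sample, $\hat P$ for an empirical measure, and $\nu\phi=\int\phi\,d\nu$.

Fix an integer $r\ge2$. In a **greedy step**, the estimator names a score. It receives the index and all the values of the first feature that maximizes the score. Two kinds of score are allowed:

* $G(\nu_1\phi,\dots,\nu_r\phi)$, for any finite signed measures $\nu_i$ and any convex $G:\mathbb R^r\to(-\infty,\infty]$;
* the line-search score $\sup_\beta[\beta\hat P\phi-Z(g+\beta\phi)]$ used in [1], for any bounded $g$ and any range of $\beta$.

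For $\pm1$-valued features, the second kind is a case of the first. Indeed, $Z(g+\beta\phi)=Z(g)+\log(\cosh\beta+E_{p_g}[\phi]\sinh\beta)$ is concave in $E_{p_g}[\phi]$.

An **$m$-step estimator** knows $L,h,N$ and the sample, and learns about $\Phi$ only through $m$ greedy steps. It may be adaptive and randomized, and its other computation is unlimited. We study

$$R_m=\inf_{m\text{-step }\hat H}\ \sup_\Phi\ \sup_{p\in\mathcal P(\Phi)}E|\hat H-H(p)|.$$

The parameters $L,h,r$ are fixed, while $m\to\infty$ and $n,N$ depend on $m$. The exact result concerns the regime

$$m^2\log N=o(n),\qquad \log n=o(m),\qquad \log n=o(\log N).\tag{1}$$

For example, one can take $N\approx n^{\log\log n}$ and any $m$ between $\log^2n$ and $\sqrt n/\log n$. The first condition makes sampling error negligible. It involves $\log N$ because the selected features depend on the data.

## 3. SOLUTION FRAMEWORK

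### 3.1. Maximum entropy framework and main result

The estimators rest on the identity

$$Z(g)-Pg=H(p)+D(p\|p_g),\tag{2}$$

where $D$ is the Kullback–Leibler divergence. Define

$$\gamma(s)=\frac1{1-e^{-s}}-\frac1s=\frac12\Big(1+\coth\frac s2-\frac2s\Big),\qquad\gamma(0)=\frac12 .$$

This is the mean of the density proportional to $e^{sx}$ on $[0,1]$. Hence $\gamma$ is strictly increasing, Lipschitz, and less than one. For positive numbers $p,q$,

$$p\log\frac pq-p+q=\gamma\Big(\log\frac pq\Big)\,(p-q)\log\frac pq.\tag{3}$$

**Theorem 3.1** *Let $0<h\le L$ and assume (1). Then*

$$R_m=(1+o(1))\,\frac{\gamma(h)L^2}{2m}.$$

This follows from Theorems 3.3 and 4.1. The idea is that greedy steps can reduce the symmetrized divergence $\int(p-q)\log(p/q)$ to $L^2/m$, and no further. By (3), the resulting entropy bias is half of this amount when the error is diffuse. It is a fraction $\gamma(h)$ when the error consists of narrow peaks of log-height $h$. Recentering halves the bias.

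### 3.2. Estimators

#### 3.2.1. Brute-force $m$-term estimator

Let $\hat H_1$ be the minimum of $Z(g)-\hat Pg$ over combinations $g$ of at most $m$ features with $\|\lambda\|_1\le L$. As in [1], we subtract half of the approximation bound.

**Theorem 3.2** *Let $0<h\le L$ and assume (1). The worst-case expected absolute error of $\hat H_1-L^2/(4m)$ is $(1+o(1))L^2/(4m)$. No other deterministic shift is asymptotically better.*

*Proof.* Let $d_m(p)$ be the minimum of $D(p\|p_g)$ over the same $g$. By (2) and Hoeffding's maximal inequality,

$$E|\hat H_1-H(p)-d_m(p)|\le L\sqrt{2\log(2N)/n}=o(1/m).$$

The uniform density has $d_m=0$. It therefore suffices to show that $\sup_{\Phi,p}d_m(p)=(1+o(1))L^2/(2m)$.

Following Maurey, let $g$ be the average of $m$ independent random elements of $\pm L\Phi$ with mean $f$. Hoeffding's lemma gives $Ee^{g(x)}\le e^{f(x)+L^2/(2m)}$. By Jensen's inequality, $EZ(g)\le Z(f)+L^2/(2m)$, so $d_m(p)\le L^2/(2m)$.

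For the converse, fix an integer $\ell\ge2L/h$. Let $U$ be uniform on $\{\pm1/\ell\}$. Given $U$, let $(\phi_j)$ be a uniform sign vector of length $2\ell m^4$ with average $U$. Realize these variables on $(\mathcal X,\mu)$ and take $f=LU$, which is admissible. Let $g=\sum\lambda_j\phi_j$ attain $d_m(p_f)$.

Replace the features in $g$ by conditionally independent signs of mean $U$. Comparing sampling with and without replacement shows that this changes their law by $O(m^{-2})$ in total variation. Since $f$ and $g$ are bounded, the divergence also changes by $O(m^{-2})$. By the chain rule, it now equals the divergence between the two laws of $U$ plus

$$\sum_jE_p\big[\log(\cosh\lambda_j+U\sinh\lambda_j)-\lambda_jU\big].$$

Both parts are nonnegative, so both are $O(1/m)$. Each summand is at least a constant times $\lambda_j^2$. Hence $\sum\lambda_j^2=O(1/m)$, and the displayed sum is $(1-\ell^{-2}+o(1))\sum\lambda_j^2/2$.

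The log-odds of $U$ are $2L/\ell$ under $p$ and $(2/\ell)\sum\lambda_j+o(1)$ under $p_g$. Thus $\sum\lambda_j\to L$, and Cauchy–Schwarz gives $\sum\lambda_j^2\ge(L^2-o(1))/m$. Finally, let $\ell\to\infty$. ∎

#### 3.2.2. An optimal greedy estimator

**Theorem 3.3** *For any $L,h>0$, if $m^2\log(Nm)=o(n)$, then $\limsup mR_m\le\gamma(h)L^2/2$. Only scores of the form $|\nu\phi|$ are needed.*

We use the relaxation $1-1/t$ of [1, 4], and we select at the shrunken iterate as those papers do. The additional device is to remove points where the fit moves appreciably and to fit them separately.

Fix a small $\eta>0$, and put $k=\lfloor\eta m\rfloor$ and $\zeta=\eta^2$. Constants $C$ depend only on $L$, while $O(\cdot)$ and $o(\cdot)$ may also depend on $\eta$. For a positive function $q$, write

$$D_S(q)=\int_S\big(p\log(p/q)-p+q\big).$$

The procedure has $O(1)$ stages. Each stage has its own equal share of the sample, with empirical measure $\hat P$, and works on a set $S$ fixed before the stage begins. By Hoeffding's inequality, with probability $1-O(m^{-2})$ every stage satisfies

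$$\max_{\phi\in\Phi\cup\{1\}}|(\hat P-P)(1_S\phi)|\le\tau,\qquad \tau=O\big(\sqrt{\log(Nm)/n}\big)=o(1/m).\tag{4}$$

We work on this event.

**Lemma 3.4** *A stage of $k$ steps can produce $g$ with $|g|\le2L$ and $D_S(e^g)\le C(\mu(S)/k+\tau)$.*

*Proof.* Minimize $\hat F(g)=\int_Se^g-\hat P(1_Sg)$ over $L\operatorname{conv}(\pm\Phi)+[-L,L]$. This set contains $\log p$, and a linear minimization over it takes one greedy step. If a convex function has second derivative at most $C_F$ along every feasible segment parametrized by $[0,1]$, then $k$ Frank–Wolfe steps have error at most $2C_F/k$ [6, Theorem 1]. Here $C_F\le C\mu(S)$. Finally, $\hat F(g)-\hat F(\log p)$ is within $4L\tau$ of $D_S(e^g)$. ∎

The estimator has three parts.

**Pilot fit.** Apply Lemma 3.4 on $\mathcal X$ and normalize the result to a density $q_0=e^{g_0}$. Choose $q_*$ with

$$\mu\{q_0<q_*\}\le m^{-2/3}\le\mu\{q_0\le q_*\}.$$

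Set $S=\{q_0\ge q_*\}$ and $u=0$.

**Greedy fit.** For the current $S$, write $\langle v,w\rangle=\int_Sq_0vw$ and $\bar v=v-\langle v,1\rangle/\langle1,1\rangle$. For $t=k+1,\dots,m-k$, put $\alpha=1/t$ and compute

$$\tilde u=(1-\alpha)u-\alpha\bar g_0,\qquad \phi\in\arg\max_{\phi\in\pm\Phi}\big[\hat P(1_S\bar\phi)-\langle\tilde u,\bar\phi\rangle\big],\qquad u\leftarrow\tilde u+\alpha L\bar\phi .$$

Group these steps into stages of $\lfloor\zeta k\rfloor$ steps, the last possibly shorter. After each stage, delete from $S$ the points where $|u|>\zeta$.

**Completion.** Apply Lemma 3.4 on $S^c$ to obtain $g'$. Let $q=q_0e^u$ on $S$ and $q=e^{g'}$ on $S^c$. If $\mu(S)$ ever falls below $1/2$, stop and take $q=1$ instead. With a last share of the sample, output

$$\hat H_2=\int q-1-\hat P\log q-\frac{\gamma(h)L^2}{2m}.$$

*Proof of Theorem 3.3.* Put $\Delta=\log(p/q_0)$ and $\rho=e^\Delta-1$. Normalization does not increase $D_{\mathcal X}$, and $|g_0|,|\Delta|\le C$. Lemma 3.4 therefore gives $\int\Delta^2\le C/k$.

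On $\{q_0\le q_*\}$ we have $\Delta\ge\log(\inf p/q_*)$. This set has measure at least $m^{-2/3}$, so $\log(\inf p/q_*)\le O(m^{-1/6})$. Also, $u$ is a convex combination of functions bounded by $C$, so each step changes it by at most $C/k$. At all times, therefore,

$$\Delta\le h+o(1)\quad\text{and}\quad|u|\le C\zeta\qquad\text{on }S.\tag{5}$$

*The potential.* Let $\omega(s)=e^s-1-s$, and define

$$\psi=u^2-2\rho u+\rho\Delta=(u-\Delta)^2+\omega(\Delta)(\Delta-2u),\qquad\Psi(u)=\int_Sq_0\psi .$$

Let $J=(e^\Delta-e^u)(\Delta-u)\ge0$. Then

$$\psi-J=\omega(u)(\Delta-u)-\omega(\Delta)u,\qquad u^2\le2\Delta^2+CJ .$$

By (5), $|\psi-J|\le C\zeta(u^2+\Delta^2)$ on $S$. Hence

$$\psi\ge(1-C\zeta)J-C\zeta\Delta^2\qquad\text{on }S.\tag{6}$$

*One step.* Assume inductively that $\mu(S^c)\le2m^{-2/3}$. We have $\langle\rho,\bar\phi\rangle=P(1_S\bar\phi)$ and $f\in L\operatorname{conv}(\pm\Phi)$. The selection rule and (4) thus give

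$$L\langle\rho-\tilde u,\bar\phi\rangle\ge\langle\rho-\tilde u,\bar f\rangle-C\tau .$$

Expanding the quadratic $\Psi$ and using $\langle\bar\phi,\bar\phi\rangle\le1$, we obtain

$$\Psi(\tilde u+\alpha L\bar\phi)\le\Psi(\tilde u+\alpha\bar f)+\alpha^2L^2+C\alpha\tau .\tag{7}$$

Since $f-g_0-\Delta$ is constant, $\tilde u+\alpha\bar f=(1-\alpha)u+\alpha\bar\Delta$.

The three numbers $\langle\rho,1\rangle$, $\langle\Delta,1\rangle$ and $\langle u,1\rangle$ are $O(m^{-2/3})$. For the first two, use $\int q_0\rho=0$ and $\int q_0\Delta=-\int q_0\omega(\Delta)=O(1/m)$. The third is multiplied by $1-\alpha$ at each step, and a deletion changes it by at most $C$ times the deleted measure. Replacing $\bar\Delta$ by $\Delta$ therefore changes the right side of (7) by $\alpha\,O(m^{-4/3})$.

The second formula for $\psi$ gives the exact identity

$$\Psi\big((1-\alpha)u+\alpha\Delta\big)=(1-\alpha)^2\Psi(u)-\big\langle\omega(\Delta),\ \alpha^2\Delta+2\alpha(1-\alpha)u\big\rangle .$$

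For large $m$, the last term is at most $C\alpha\zeta/k$ in absolute value. So step $t$ satisfies

$$t^2\Psi_{\rm new}\le(t-1)^2\Psi_{\rm old}+L^2+Ct\zeta/k .$$

*Summation.* Initially $\Psi\le C/k$. By (6), all deletions together increase $\Psi$ by at most $C\zeta/k$. At time $t$, therefore,

$$\Psi\le Ck/t^2+L^2/t+C\zeta/k.\tag{8}$$

With (6), this gives $\int_Su^2\le C/k$. Each deletion then removes measure at most $C/(\zeta^2k)=O(1/m)$. There are $O(1)$ deletions, which completes the induction.

At $t=m-k$, (6) and (8) give $\int_Sq_0J\le(L^2+C\eta)/m$. By (3) and (5),

$$D_S(q)=\int_Sq_0\,\gamma(\Delta-u)J\le\frac{\gamma(h)L^2+C\eta}{m}.$$

Lemma 3.4 gives $D_{S^c}(q)=o(1/m)$. Hence

$$0\le D_{\mathcal X}(q)\le(\gamma(h)L^2+C\eta)/m.\tag{9}$$

Given $q$, the quantity $\int q-1-\hat P\log q$ has mean $H(p)+D_{\mathcal X}(q)$ and standard deviation $o(1/m)$. It is always bounded by $C$, so failure of (4) contributes $O(m^{-2})$ to the risk. Letting $\eta\to0$ proves the theorem. ∎

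## 4. LOWER BOUND

**Theorem 4.1** *Let $0<h\le L$ and $\varepsilon>0$. There is a constant $C_0=C_0(\varepsilon,r,L,h)$ such that, if $m\le n$, $\log n=o(m)$ and $N\ge n^{C_0}$, then*

$$\liminf mR_m\ge(1-\varepsilon)\gamma(h)L^2/2 .$$

*This holds even if all features are $\pm1$-valued.*

We hide a set of narrow peaks behind layers of features that win every search. Hiding a target behind weakly correlated random functions is an idea from boosting [12, 13], and revealing a dictionary in a forced order is familiar from oracle lower bounds such as [11]. Here the layers must win exact searches for every convex score, without a loss in the constant.

### 4.1. Two lemmas

In this section, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product on $\mathbb R^d$, with $d\ge2$, and $\operatorname{clip}$ truncates each coordinate to $[-1,1]$. A *rounding* of $y\in\mathbb R^d$ is a random sign vector with independent coordinates and mean $\operatorname{clip}(y)$. Let $\kappa$ be a positive integer and $\eta\in(0,1)$.

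**Lemma 4.2** *Let $V\subset\mathbb R^d$ be a subspace of dimension at most $r$. Let $\xi$ have independent centered coordinates, each ranging in an interval of length $2$. For $t>0$, with probability at least $1-2(2d)^{2r}e^{-t^2/2}$,*

$$|\langle v,\xi\rangle|\le t\sqrt\kappa+2\quad\text{whenever }v=\operatorname{clip}(w),\ w\in V,\ \|v\|_2^2=\kappa .$$

*Proof.* Consider the $2d^2$ inequalities $w(x)\ge j/d$, for $1\le x\le d$ and $-d<j\le d$. By the standard count for hyperplane arrangements, they divide $V$ into at most $(2d^2+1)^r\le(2d)^{2r}$ classes. Within a class, clipped vectors differ by at most $1/d$ in each coordinate, so their inner products with $\xi$ differ by at most $2$. Apply Hoeffding's inequality to one admissible vector from each class that contains one. ∎

**Lemma 4.3** *Let $\|y\|_\infty\le1-\eta$, and take at least $12d^2e^{4\kappa/\eta}$ independent roundings $X$ of $y$. With probability at least $1-e^{-d^2}$, the following hold for all $w\in\mathbb R^d$.*

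*(a) If $v=\operatorname{clip}(w)$ has $\|v\|_2^2=\kappa$, then*

$$\max_X\langle w,X\rangle\ge\|w-v\|_1+\langle v,y\rangle+\eta\kappa-\sqrt\kappa .$$

*(b) If $w$ has at most $\kappa$ nonzero coordinates, then $\max_X\langle w,X\rangle=\|w\|_1$.*

*Proof.* For (a), put $y'=\operatorname{sign}w$ where $|w|\ge1$, and $y'=y+\eta v$ elsewhere. Then $\|y'-y\|_2^2\le4\kappa$. For a rounding $X'$ of $y'$, the variable $\langle w,X'\rangle$ has mean at least $\|w-v\|_1+\langle v,y\rangle+\eta\kappa$ and variance at most $\kappa$. By Cantelli's inequality, it reaches the required level with probability at least $1/2$.

The likelihood ratio of $X'$ to $X$ has second moment

$$\prod_x\Big(1+\frac{(y'(x)-y(x))^2}{1-y(x)^2}\Big)\le e^{4\kappa/\eta}.$$

By Cauchy–Schwarz, $X$ reaches the required level with probability at least $e^{-4\kappa/\eta}/4$. For (b), scale $w$ so that its nonzero coordinates have modulus at least one. Then $\langle w,X'\rangle=\|w\|_1$ surely, and the same bound follows.

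Each of these events is a halfspace, which all the roundings miss with probability at most $e^{-3d^2}$. By Sauer's lemma, halfspaces cut at most $(2^d+1)^{d+1}\le e^{2d^2}$ subsets from $\{\pm1\}^d$. A union bound completes the proof. ∎

### 4.2. Construction

Fix $\eta\in(0,1/10)$. Put $c=1-2\eta$ and $T=\lceil\eta^{-1}\log(1/\eta)\rceil$. For $1\le b\le T+1$, define

$$s_b=\frac{(1-4\eta)L}{m}(1-\eta)^{b-T},\qquad\theta_b=\frac{\operatorname{artanh}s_b}{L},\qquad k_b=\Big\lfloor\frac{c\eta}{\theta_b}\Big\rfloor .$$

Then

$$\theta_bk_b\le c\eta,\qquad\theta_bk_bs_b\le c(s_b-s_{b+1}),\tag{10}$$

and, for large $m$,

$$\sum_{b\le T}k_b=(1+o(1))\,m\,\frac{c\,(1-(1-\eta)^T)}{1-4\eta}>m.\tag{11}$$

The peaks have parameters

$$h_1=(1-\eta)h,\qquad a=\frac{Lc\,s_{T+1}}{h_1(e^{h_1}-1)},\qquad a'=\frac{ae^{h_1}}{1-a+ae^{h_1}},$$

so that

$$0\le(h_1/L)(a'-a)\le c\,s_{T+1}.\tag{12}$$

Divide $\mathcal X$ into $d=n^6$ equal cells. All features will be constant on cells, so features and signed measures act as vectors in $\mathbb R^d$. At each cell $x$, draw independent latent variables: uniform signs $e_{b,i}(x)$ for $b\le T$ and $i\le k_b$, and $A(x)\sim\operatorname{Bernoulli}(a)$. For a hypothesis $z\in\{0,1\}$, put

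$$g_b=\sum_{l\le b}\theta_l\sum_{i\le k_l}e_{l,i}\quad(0\le b\le T),\qquad g=g_T+z\,\frac{h_1}{L}(A-a).$$

The dictionary lists the following levels in increasing order. All roundings are conditionally independent given the latent variables.

* Level $b\le T$ has $k_b$ families. Family $i$ consists of $N_b$ roundings of each of the two *templates* $g_{b-1}\pm c\,e_{b,i}$.
* Level $T+1$ consists of $d$ roundings of the template $g$.

Let $f$ be $L$ times the average of level $T+1$, and let $p=p_f$.

The sizes $N_b$ are chosen backwards from $b=T$. If $M_b$ is the number of features above level $b$, set

$$t_b^2=2\log\big(M_b(2d)^{2r+1}\big),\qquad\kappa_b=\Big\lceil\frac{(T+3)^2(t_b+3)^2}{\eta^2}\Big\rceil,\qquad N_b=\lceil12d^2e^{4\kappa_b/\eta}\rceil.\tag{13}$$

Since $T$ is fixed, induction gives $\log N_b=O(\log n)$. The dictionary therefore has size at most $n^{C_0}$.

### 4.3. The entropy gap and a planted model

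We have $\sum_b\theta_b^2k_b=O(1/m)$ and $\log n=o(m)$. By Hoeffding's inequality, with probability $1-o(1)$,

$$\max_b\|g_b\|_\infty\le(\log n/m)^{1/4},\qquad\|f-Lg\|_\infty\le L/n^2.\tag{14}$$

The first bound and $h\le L$ ensure that no template is clipped, which is used for the second bound. They also ensure that the templates of levels $b\le T$ are bounded by $1-\eta$. On the event (14), the oscillation of $f$ is at most $h_1+o(1)$, so $p\in\mathcal P(\Phi)$.

Let $W(x)=e^{Lg(x)}/Ee^{Lg(x)}$, and let $\bar W$ be its average over cells. The variables $W(x)$ are i.i.d. with bounded logarithms. On (14), the ratio of $p$ to $W/\bar W$ is $1+O(n^{-2})$. Hoeffding's inequality then gives, with probability $1-o(1)$,

$$H(p)=H_z+O(n^{-2}),\qquad H_z=-E[W\log W].$$

By independence, the signs contribute equally to $H_0$ and $H_1$. With $\operatorname{kl}$ denoting the binary divergence, the gap is

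$$\begin{aligned}\Gamma=H_0-H_1=\operatorname{kl}(a'\|a)&=(1+o(1))\,a\,(h_1e^{h_1}-e^{h_1}+1)\\&=(1+o(1))(1-\eta)(1-2\eta)(1-4\eta)\frac{\gamma(h_1)L^2}{m}.\end{aligned}\tag{15}$$

Now define a *planted model*. First place the samples uniformly in $n$ distinct random cells, forming a set $I$. At these cells, tilt the law of the latent variables by $W$. Then generate the roundings as before. Given the sample, the latent variables remain independent, with

$$Ee_{b,i}=s_b1_I,\qquad EA=a+z(a'-a)1_I.\tag{16}$$

The original and planted joint laws are $o(1)$ apart in total variation. Indeed, sampling from $W/\bar W$ instead of $p$ costs $O(1/n)$ on (14). After this replacement, the likelihood ratio to the planted law, on the support of the planted law, is

$$\frac{d(d-1)\cdots(d-n+1)}{(d\bar W)^n}.$$

This tends to one in planted probability, because $n^2/d\to0$ and $\bar W=1+O(n^{-2})$ with probability $1-o(1)$.

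### 4.4. The peaks are never found

Fix an $m$-step estimator, and extend its rules arbitrarily to impossible sequences of answers. By (11), its steps can be divided into consecutive phases, with at most $k_b$ steps in phase $b\le T$. In the *restricted run*, the searches in phase $b$ use only levels $1,\dots,b$.

**Lemma 4.4** *In the planted model, the true and restricted runs coincide with probability $1-o(1)$.*

*Proof.* Condition on the sample and the estimator's random seed. Consider a step in phase $b$ of the restricted run. Let $V$ be the span of the measures in its score. Put $\kappa=\kappa_b$ and $\delta=t_b\sqrt\kappa+2$.

*Higher levels.* Apply Lemma 4.2, with $t=t_b$, to the following noise vectors:

* $e_{l,i}-s_l1_I$, for $b<l\le T$ and $i\le k_l$;
* $A-EA$;
* the rounding error of each feature above level $b$.

This is valid because $V$ is determined by levels $1,\dots,b$. For the rounding errors, we also condition on all latent variables.

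*An unused family.* For each $i\le k_b$, consider the restricted run with family $(b,i)$ withheld and all other indices unchanged. Let $V^{(i)}$ be its subspace at the same step. It is independent of $e_{b,i}$, so we may apply Lemma 4.2 to $V^{(i)}$ and $e_{b,i}-s_b1_I$. At most $k_b-1$ families of level $b$ have supplied an earlier answer. For any other family $i$, withholding it has changed no answer, so $V^{(i)}=V$.

By (13), each application of Lemma 4.2 fails with probability at most $1/(dM_b)$. There are at most $2M_b$ applications per step, so the total failure probability is at most $2m/d$. We may also assume (14), and the conclusion of Lemma 4.3 for all $O(m)$ templates of levels $1,\dots,T$.

*Comparison.* We claim that every feature $Y$ above level $b$ satisfies

$$\langle w,Y\rangle\le\max_{X\text{ in level }b}\langle w,X\rangle\qquad\text{for all }w\in V.\tag{17}$$

If $w$ has at most $\kappa$ nonzero coordinates, this follows from Lemma 4.3(b). Otherwise, rescale $w$ by a positive factor so that $v=\operatorname{clip}(w)$ has $\|v\|_2^2=\kappa$. Put

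$$K=\|w-v\|_1+\langle v,g_{b-1}\rangle,\qquad Q=\max_i|\langle v,e_{b,i}\rangle| .$$

By Lemma 4.3(a), the right side of (17) is at least

$$K+cQ+\eta\kappa-\sqrt\kappa.\tag{18}$$

The unused family gives

$$s_b|\langle v,1_I\rangle|\le Q+\delta.\tag{19}$$

Suppose that $Y$ is in level $b'>b$. By (16), $Y-g_b$ equals $\beta1_I$ plus a combination of the listed noise vectors, with absolute coefficients summing to at most $T+2$. By (10) and (12),

$$|\beta|\le\sum_{b<l<b'}\theta_lk_ls_l+c\,s_{b'}\le c\,s_{b+1}=c(1-\eta)s_b .$$

Also, $\langle v,g_b-g_{b-1}\rangle\le c\eta Q$ by (10). Using (19) and $\langle w-v,Y\rangle\le\|w-v\|_1$, we obtain

$$\langle w,Y\rangle\le K+c\eta Q+c(1-\eta)(Q+\delta)+(T+2)\delta\le K+cQ+(T+3)\delta .$$

The choice (13) ensures that $(T+3)\delta\le\eta\kappa-\sqrt\kappa$. Comparing with (18) proves (17).

By (17) and separation, the point $(\nu_1Y,\dots,\nu_rY)$ lies in the convex hull of the corresponding points of level $b$. A convex score is therefore no larger at $Y$ than at some feature of level $b$. That feature precedes $Y$, so the full and restricted searches return the same answer. Induction over the steps completes the proof. ∎

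*Proof of Theorem 4.1.* In the planted model, the sample and levels $1,\dots,T$ have the same joint law under both hypotheses. The output $\hat H'$ of the restricted run therefore has the same law under both. For every real $x$,

$$\min(|x-H_0|,\Gamma)+\min(|x-H_1|,\Gamma)\ge\Gamma .$$

Hence $E\min(|\hat H'-H_z|,\Gamma)\ge\Gamma/2$ for some $z$.

Pass to the true run by Lemma 4.4, and then to the original model. Restrict to the event that $p\in\mathcal P(\Phi)$ and $H(p)=H_z+O(n^{-2})$. Each operation changes this truncated expectation by $o(\Gamma)$. Some admissible pair $(\Phi,p)$ therefore has risk at least $(1/2-o(1))\Gamma$. By (15), a small enough $\eta$ gives the theorem. ∎

The same argument settles the corresponding problem for densities.

**Corollary 4.5** *Let $0<h\le L$ and assume (1). Among $m$-step procedures that may output any density $\hat p$, the minimax value of $E\,D(p\|\hat p)$ is $(1+o(1))\gamma(h)L^2/m$.*

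*Proof.* For the upper bound, normalize $q$ in (9).

For the lower bound, take $z=1$ in the planted model. Given the sample, the restricted output $\hat p$ is independent of $A$. Let $B$ be the union of the unsampled cells that have $A=1$ and $\hat p$-mass at most $n/d$. The sampled cells and the heavier cells have total measure $O(1/n)$. Thus, with probability $1-o(1)$, we have $\int_Bp=a'+o(1/m)$.

Given the sample and $\hat p$, the variable $\int_B\hat p$ has mean at most $a$ and variance at most $n/d$. So it is at most $a+o(1/m)$ with probability $1-o(1)$. Data processing gives $D(p\|\hat p)\ge(1-o(1))\Gamma$ with probability $1-o(1)$. Conclude as in Theorem 4.1. ∎

## 5. CONCLUSION

For $h\le L$ and in the regime (1), the best worst-case entropy error obtainable from $m$ greedy steps is asymptotic to $\gamma(h)L^2/(2m)$. Extrapolation, randomization and nonlinear use of the selected features cannot improve it. The ratio to the recentered brute-force estimator is $2\gamma(h)$, which rises from one to two as the permitted range of the log-density grows.

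The exact constant is not determined here for $L<h\le2L$. In particular, with no oscillation constraint, our theorems place the limit points of $mR_m$ between $\gamma(L)L^2/2$ and $\gamma(2L)L^2/2$. The exact constant also remains open when $m^2\log N$ is comparable to $n$.
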